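# The Limits of Fixed Taxes in Dynamic Selfish Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

When flow takes time to cross a network, a planner can keep delays low by staggering it, while selfish players travel together. Anshelevich and Ukkusuri used this effect to show that the price of anarchy in their first-in first-out (FIFO) model is $\Omega(n)$ on $n$ nodes, even with one source, one sink and one departure time. They suggested taxes as a remedy.

We show that in this setting *fixed* taxes (one number per edge, independent of time and flow) fail in the worst case. Consider FIFO edges whose delay is affine when they are empty and whose throughput is limited accordingly. Without taxes, some equilibrium is within a factor $O(n)$ of the optimal total delay. We construct networks in which every exact equilibrium, under every choice of fixed taxes, is a factor $\Omega(n)$ from optimal. These networks have one edge whose delay depends strongly on its history. With only edges arbitrarily close to the linear queues of Anshelevich and Ukkusuri, the factor is still $n^{1-o(1)}$. With only the kinds of edges in their own examples, it is $\Omega(\sqrt{n/\log n})$ for infinitely many $n$.

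## 1 Introduction

In static selfish routing, a suitable tax on each edge turns the optimal flow into an equilibrium [2]. This paper asks how much of that guarantee survives in the dynamic model of Anshelevich and Ukkusuri [1]. There, the players who enter an edge at the same instant cross it as one batch, and their delay depends on the size of the batch and on the flow that came before.

The lower bound of [1] uses $k$ parallel edges with delays $0,\dots,k-1$, followed by a long path of queues. A planner spreads the flow over the parallel edges, so that small batches move through the queues in a pipeline. Selfish players all take the fastest edge and form one large batch, which is slow at every queue. The paper closes by proposing taxes or other incentives as a way to reduce this loss.

Taxes do repair that example. Charging $k-i$ on the $i$th parallel edge makes the staggered flow an equilibrium. This works because each path has an edge of its own. Suppose instead that the flow is staggered in several stages, so that there are many more paths than edges. In an equilibrium, whoever reaches a node earlier must have paid more to get there. The order of the batches must therefore agree with the order of certain *sums* of taxes. We design stages in which few batches can meet this condition, although a planner can create many.

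**Background and Related Work**

*Taxes in static flows:* Taxes can enforce the optimum even when players value money differently [4, 6, 13]. Their power is limited if payments count as a social cost [5]. We do not count payments.

*Time-varying taxes:* In models with finite inflow rates, time-varying tolls are studied in [7, 8, 9]. The lower bound closest to ours is due to Graf, Harks and Schwarz [9]. They give a five-commodity network of Vickrey queues in which the loss under the best time-varying tolls is unbounded. For one source and one sink, under monotonicity assumptions, they show that such tolls enforce the optimum. Our results concern a different edge model and weaker taxes, but need only one commodity.

*Fixed taxes in flows over time:* The papers [10, 16] study uniqueness and long-term behavior of equilibria with fixed tolls in the Vickrey model. Jalota, Di and Elmachtoub [12] compare fixed and time-varying tolls when players choose a departure time and a mode of travel. We know of no earlier lower bound that grows with the network for the best fixed taxes in a single-source single-sink routing game over time.

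*Techniques:* The path of queues is taken from [1]. Formula (2) below is modeled on the service curves of network calculus [14]. Orders that can be represented by sums are the subject of conjoint measurement [15]. Lemma 4.2 combines the count of regions in a hyperplane arrangement [3] with the standard first-moment estimate for increasing subsequences [11].

## 2 Model and Our Results

We use the model of [1] on an acyclic graph, with parallel edges allowed. One unit of non-atomic flow leaves the source $s$ at time $0$ for the sink $z$. A *flow* divides this unit among the $s$–$z$ paths, and players do not wait at nodes.

Let $x_e(t)$ be the amount that enters edge $e$ exactly at time $t$. The history $H_e^t$ lists the amounts that entered earlier and how long ago they did so. A player who enters $e$ at time $t$ leaves it at time
$$\Lambda_e(t)=t+d_e(x_e(t),H_e^t).$$
The edge obeys *FIFO* if $\Lambda_e$ is always nondecreasing. Composing the functions $\Lambda_e$ gives the arrival time along any path, used or not. A *batch* on an edge, or at a node, is all the flow that enters it at one instant, provided this amount is positive. We write $C(f)$ for the total delay of a flow $f$, which is its average arrival time, and $\mathrm{OPT}=\inf_f C(f)$.

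*Fixed taxes* are numbers $p_e\in\mathbb R\cup\{+\infty\}$ such that some $s$–$z$ path has finite total tax. Subsidies and edge removal are therefore included. A flow is an *equilibrium* if every used path minimizes arrival time plus tax. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

**Delay Functions** A *constant edge* has $d_e\equiv b$. A *queue* with service time $g(x)=ax+\sigma$, where $a>0$ and $\sigma\ge0$, has
$$\Lambda_e(t)=\max\{t,\omega_e(t)\}+g(x_e(t)).\tag{1}$$
Here $\omega_e(t)$ is the exit time of the last batch that entered before $t$, or $0$ if there is none. The queue is *plain* if $\sigma=0$. The first example in [1, Section 4] uses constant edges and plain queues. The second also uses a queue with $g(x)=x+1$.

Let $X_e[u,t]$ and $X_e[u,t)$ be the amounts that enter $e$ during these intervals. An *$\varepsilon$-perturbed queue* has
$$\Lambda_e(t)=\max_{0\le u\le t}\big\{u+aX_e[u,t]+\Phi_e(X_e[u,t))\big\},\tag{2}$$
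where $a>0$ and $\Phi_e:[0,1]\to[0,\varepsilon]$ is continuous and nondecreasing. Unrolling (1) shows that $\Phi_e=0$ gives the plain queue. So for any inflow, the perturbation adds at most $\varepsilon$ to each exit time.

These edges obey FIFO, and their delays are monotone in the amounts of flow. The delays are also continuous in these amounts, with one exception: an arbitrarily small batch occupies a queue with $\sigma>0$ for time at least $\sigma$. Since every queue has $a>0$, all three kinds of edges satisfy
$$\text{if a batch enters $e$ at time $t$, then }\Lambda_e(t')<\Lambda_e(t)\text{ for all }t'<t.\tag{3}$$

We call a network *linear* if each edge obeys FIFO and has constants $a_e,b_e\ge0$ such that
$$d_e(x,H)\ge d_e(x,\emptyset)=a_ex+b_e\qquad\text{and}\qquad\Lambda_e(t)\ge a_eX_e[0,t].\tag{4}$$
The second condition says that passing $y$ units of flow takes time at least $a_ey$. All three kinds of edges satisfy (4).

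**Our Results** Every linear network on $n$ nodes has an untaxed equilibrium of total delay at most $3n\cdot\mathrm{OPT}$ (Proposition 3.1). We construct linear networks with $n+o(n)$ nodes and $\mathrm{OPT}\le3$ in which *every* equilibrium under *every* choice of fixed taxes has large total delay:

| Edges used | Total delay at least | Theorem |
|---|---|---|
| Plain and $\varepsilon$-perturbed queues, and one further edge | $n/64$ | 4.4 |
| Plain and $\varepsilon$-perturbed queues | $n^{1-o(1)}$ | 4.1 |
| Constant edges and queues | $\sqrt{n/(2\log n)}$ | 5.1 |
| Constant edges and plain queues | $n^{1/3}/128$ | A.1 |

The first two rows hold for every $\varepsilon>0$ and all large $n$, and the last two for infinitely many $n$. Thus the worst-case loss in linear networks is $\Theta(n)$ even if we may choose both the taxes and the equilibrium.

## 3 Basic Bounds for Delays Obeying FIFO

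We begin with the upper bound against which taxes should be measured.

**Proposition 3.1** *Every linear network on $n$ nodes has an equilibrium without taxes whose total delay is at most $3n\cdot\mathrm{OPT}$.*

PROOF: Take a static equilibrium for the latencies $a_ex+b_e$, and let $D_v$ be the resulting distance from $s$ to $v$. As shown in [1, Theorem 3.1], the same path flows form a dynamic equilibrium of the same cost. Indeed, by induction in topological order, all flow through $v$ reaches it at time $D_v$, and by FIFO no path reaches it earlier. For affine latencies, a static equilibrium costs at most $4/3$ times as much as any static flow [17].

Now let $f$ be any dynamic flow, with total amount $f_e$ on edge $e$. By (4), $\sum_e b_ef_e\le C(f)$. If the batches on $e$ have sizes $x_1,x_2,\dots$, then the players using $e$ have total delay at least
$$\sum_j x_j\,a_e(x_1+\dots+x_j)\ge a_ef_e^2/2.$$
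Each player uses at most $n-1$ edges. Hence the static cost $\sum_e(a_ef_e^2+b_ef_e)$ is at most $(2n-1)C(f)$, and the claim follows. ■

The next lemma is the only property of taxed equilibria that we use.

**Lemma 3.2** *Consider an equilibrium under fixed taxes in a network whose edges satisfy (3). Let $P$ be the part of a used path from $s$ to a node $v$, and let $Q$ be any $s$–$v$ path. If $Q$ reaches $v$ strictly before $P$, then $Q$ has strictly larger tax. Moreover, all players in a batch at $v$ have paid the same tax so far.*

PROOF: A player on the used path could replace $P$ by $Q$ and continue as before. On each remaining edge the flow of the used path enters as part of a batch, so by (3) the player stays strictly ahead of it. The player therefore reaches $z$ strictly earlier, and must pay strictly more. If two used paths reach $v$ at the same time, their players can swap initial parts without changing their arrival times. These parts must then have equal taxes. ■

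Our networks consist of a *splitter* followed by a *bottleneck*. The splitter is a series of stages, each made of parallel routes, and every flow crosses it by time $1$. The bottleneck is a path of $n$ plain queues with $g(x)=x$. By (3), distinct batches remain distinct along it.

**Lemma 3.3** *Suppose batches of sizes $x_1,x_2,\dots$ reach the bottleneck in this order during $[0,1]$.*

*(a) Batch $j$ leaves it no earlier than time $n\max\{x_1,\dots,x_j\}$. In particular, if at most $N$ batches together carry an amount $w$, the total delay is at least $nw^2/N$.*

*(b) If every $x_j\le1/n$, all flow leaves it by time $3$.*

PROOF: Batch $i$ spends time at least $x_i$ on each edge, and no later batch passes it. This gives the first claim of (a). The total delay is then at least $n\sum_jx_j^2$, and Cauchy–Schwarz gives the second. For (b), induction using (1) shows that batch $j$ leaves the $r$th edge by time $1+(x_1+\dots+x_j)+(r-1)/n$. ■

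The *even flow* puts the same amount on every path. Each splitter below has at least $n$ paths, and under the even flow they reach the bottleneck at distinct times. Lemma 3.3(b) then gives $\mathrm{OPT}\le3$.

## 4 Lower Bounds with Perturbed Queues

**Theorem 4.1** *For every $\varepsilon>0$ and all large $n$, there is a network of plain and $\varepsilon$-perturbed queues, with $n+o(n)$ nodes and edges, such that $\mathrm{OPT}\le3$ and every equilibrium under any fixed taxes has total delay at least*
$$n\big/2^{O(\sqrt{\log n\,\log\log n})}.$$

Each stage will have $k$ parallel edges, so a planner can multiply the number of batches by $k$. The perturbations make the edges release their flow in rounds, with the edges in a new random order in each round. If $N$ batches enter the stage, the taxes supply only $N+k$ numbers with which to match these orders. We will see that the number of batches carrying most of the flow then grows by only a polylogarithmic factor.

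**Orders that taxes cannot match** Let $\pi_1,\dots,\pi_M$ be permutations of $[k]$. A *slot* is a pair $(r,e)\in[M]\times[k]$, where $r$ is a round and $e$ is an edge. Its *rank* is $(r-1)k+\pi_r(e)$.

A set $A$ of slots is *$N$-additive* if there are reals $u_1,\dots,u_N,p_1,\dots,p_k$ and a map $j:A\to[N]$ such that $u_{j(r,e)}+p_e$ is strictly decreasing in the rank of $(r,e)\in A$. Subsets of $N$-additive sets are $N$-additive.

**Lemma 4.2** *Let $\lambda\ge2$ and $2\le k\le N\le2^\lambda$ be integers, and set $M=\lambda^6N$ and $\ell=8\lambda^3N$. There are permutations $\pi_1,\dots,\pi_M$ with the following property. Whenever $S\subseteq[k]$ and $m\le M$ satisfy $m|S|\le4M$, no set of $\ell$ slots in $[m]\times S$ is $N$-additive.*

PROOF: Choose the permutations independently and uniformly at random. The definition of additivity uses strict inequalities, so we may assume that the $Nk$ sums $u_j+p_e$ are distinct. Their order is determined by a region of an arrangement of $\binom{Nk}{2}$ hyperplanes in $\mathbb R^{N+k}$. An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}\binom hi\le(h+1)^d$ regions [3]. So there are at most $(N^4)^{2N}=N^{8N}$ orders.

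Fix one order and a nonempty set $S$, and take the largest allowed $m$. An additive set of $\ell$ slots that uses this order determines two things:

- a set of $\ell$ distinct pairs $(j,e)\in[N]\times S$;
- the numbers $\ell_1,\dots,\ell_m$ of its slots in each round.

Fix these as well, and list the pairs by decreasing sum. The edges of the first $\ell_1$ pairs must be distinct and be ordered as listed by $\pi_1$. The same must hold for the next $\ell_2$ pairs and $\pi_2$, and so on. This has probability at most $\prod_r1/\ell_r!$.

By the multinomial theorem, these products sum to $m^\ell/\ell!$ over all choices of $\ell_1,\dots,\ell_m$. The probability of failure for the given order and set $S$ is therefore at most
$$\binom{N|S|}{\ell}\frac{m^\ell}{\ell!}\le\frac{(4NM)^\ell}{(\ell!)^2}\le\Big(\frac{32NM}{\ell^2}\Big)^{\ell}=2^{-\ell}.$$
Here we used $(\ell!)^2\ge(\ell^2/8)^\ell$ and $\ell^2=64NM$. The total probability of failure is at most $2^kN^{8N}2^{-\ell}\le2^{N(1+8\lambda-8\lambda^3)}<1$. ■

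**The splitter** Assume $\varepsilon\le1$. For given $n$ and $k$, set
$$\lambda=\lceil\log n\rceil,\qquad\delta=\frac1{10\lambda},\qquad N_i=k(10\lambda^7)^i.$$
We build $L$ stages, assuming that $\lambda\ge100$, $k\ge2$, $L\le\lambda$ and $N_L\le n/8$. The nodes are $s=v_0,v_1,\dots,v_L$, and stage $i$ consists of $k$ perturbed queues from $v_{i-1}$ to $v_i$. Put $M_i=\lambda^6N_{i-1}$, and define time scales by
$$\Delta_L=\frac{\varepsilon}{M_Lk+1},\qquad\Delta_i=\frac{\Delta_{i+1}}{4(M_ik+1)}\quad(i<L).$$

To describe stage $i$, write $N=N_{i-1}$, $M=M_i$ and $\Delta=\Delta_i$, and take permutations from Lemma 4.2. Divide $[0,1)$ into $M$ *cells*. Cell $r$ consists of a *flat part* $[\frac{r-1}M,\frac{r-\delta}M)$ and a *ramp* $[\frac{r-\delta}M,\frac rM)$. Edge $e$ has $a=\Delta/4$ and
$$\Phi_e(y)=\Delta\cdot\mathrm{rank}(r,e)+\gamma_e\qquad\text{for $y$ in the flat part of cell $r$.}$$
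The offset $\gamma_e\in[0,\Delta/4]$ is chosen below. Between flat parts $\Phi_e$ interpolates linearly, and after the last one it is constant. It is continuous and nondecreasing, with values below $\varepsilon$.

The *position* of a batch on $e$ is the amount that entered $e$ before it. Suppose all flow reaches $v_{i-1}$ by time $\Delta/4$. By (2), a batch at position $y$ then leaves $e$ during $[\Phi_e(y),\Phi_e(y)+\Delta/2]$. So all flow reaches $v_i$ by time $(Mk+1)\Delta$. By induction the supposition holds at every stage, and all flow reaches $v_L$ by time $\varepsilon$.

Say that a batch on $e$ *occupies* slot $(r,e)$ if its position is in the flat part of cell $r$. A batch occupying a slot of rank $\rho$ leaves during $[\rho\Delta,(\rho+\frac34)\Delta]$. Hence
$$\text{batches occupying different slots reach $v_i$ in strict order of rank.}\tag{5}$$

Finally, choose the offsets stage by stage and edge by edge. Changing $\gamma_e$ shifts all exit times on $e$ equally. By avoiding finitely many values, we ensure that under the even flow no two edges of a stage release batches at the same time. Together with (3), this shows that the $k^L$ paths reach $v_L$ at distinct times under the even flow.

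**Lemma 4.3** *Consider an equilibrium under fixed taxes in a network that begins with this splitter and whose edges satisfy (3). If at most $N_{i-1}$ batches at $v_{i-1}$ together carry an amount $w$, then at most $N_i$ batches at $v_i$ together carry at least $w-5\delta$. Consequently, at most $N_L$ batches at $v_L$ carry at least half of the flow.*

PROOF: Mark the given batches at $v_{i-1}$. Each batch on an edge of stage $i$ comes from one batch at $v_{i-1}$, and we mark it if that batch is marked. Call a batch on an edge *small* if its size is at most $\delta/M$. Fewer than $M/\delta=N_i$ batches in the stage are not small. So it suffices to show that the small marked batches carry at most $5\delta$.

Let $f_e$ be the total flow on $e$, and let $m_e=\lceil Mf_e\rceil$. All positions on $e$ lie in the first $m_e$ cells, and $\sum_em_e\le M+k\le2M$. On a single edge, the small batches with positions in an interval of length $\beta$ carry at most $\beta+\delta/M$. Thus the small batches with positions in ramps carry at most $2M\cdot2\delta/M=4\delta$ in total. Those occupying any one slot carry at most $1/M$.

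Let $A$ be the set of slots occupied by marked batches, and choose one marked batch for each of these slots. Let $u_j$ be the tax paid so far by the $j$th marked batch at $v_{i-1}$, which is well defined by Lemma 3.2. A chosen batch that comes from batch $j$ and uses edge $e$ has paid $u_j+p_e$ on reaching $v_i$. By (5) and Lemma 3.2, these payments strictly decrease with rank. So $A$ is $N$-additive.

Since $m_e\le M\le2^\lambda$, the used edges are covered by the classes $S_q=\{e:2^{q-1}<m_e\le2^q\}$ for $q=0,\dots,\lambda$. For $m=\min\{2^q,M\}$, the slots of $A$ on edges of $S_q$ lie in $[m]\times S_q$, and $m|S_q|\le2\sum_em_e\le4M$. Lemma 4.2 gives $|A|\le(\lambda+1)\ell$. The small marked batches that occupy slots therefore carry at most
$$\frac{(\lambda+1)\ell}{M}=\frac{8(\lambda+1)}{\lambda^3}\le\delta.$$
This proves the first claim. For the second, start with the single batch at $s$ and use $5\delta L\le1/2$. ■

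PROOF OF THEOREM 4.1: Take $L=\lceil\sqrt{\lambda/\log\lambda}\,\rceil$ and $k=\lceil n^{1/L}\rceil$. Then
$$\log N_L\le\lambda/L+1+L\log(10\lambda^7)=O(\sqrt{\lambda\log\lambda}),$$
so the assumptions of the construction hold for large $n$. Attach the bottleneck at $v_L$. The network has $n+L+1$ nodes and $n+kL$ edges. Since $k^L\ge n$, the even flow shows that $\mathrm{OPT}\le3$. By Lemmas 4.3 and 3.3(a), every equilibrium has total delay at least $n/(4N_L)$. ■

**A tight bound** The remaining factor $n^{o(1)}$ disappears if one edge may be slowed substantially by a large earlier batch.

**Theorem 4.4** *For all large $n$, there is a linear network with $n+o(n)$ nodes, whose delays are continuous and monotone in the amounts of flow, such that $\mathrm{OPT}\le3$ and every equilibrium under any fixed taxes has total delay at least $n/64$.*

PROOF: Append to the network of Theorem 4.1 one last edge with
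$$d(x,H)=n\cdot\min\{1,\max\{0,ny-1\}\},$$
where $y$ is the largest batch size in $H$, or $0$ if $H$ is empty. Its exit time is strictly increasing in the entry time, so it obeys FIFO and (3). It satisfies (4) with $a_e=b_e=0$. It does not delay the even flow, so $\mathrm{OPT}\le3$.

Consider an equilibrium. Among the batches given by Lemma 4.3, those smaller than $2/n$ carry at most $2N_L/n\le1/4$. So the batches at $v_L$ of size at least $2/n$ carry at least $1/4$. If the first of them has size at least $1/8$, Lemma 3.3(a) gives total delay at least $n/64$. Otherwise at least $1/8$ of the flow comes after it, and this flow spends time $n$ on the last edge. ■

## 5 Lower Bounds with Unperturbed Queues

We now give an explicit example that uses only the kinds of edges found in [1, Section 4].

**Theorem 5.1** *For infinitely many $n$, there is a network of constant edges and queues, with $n+o(n)$ nodes, such that $\mathrm{OPT}\le3$ and every equilibrium under any fixed taxes has total delay at least $\sqrt{n/(2\log n)}$.*

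PROOF: In each stage, the first batches on the routes will leave in one order and the later batches in the opposite order. This will force the routes that carry several batches to be opened one at a time.

*One stage.* Suppose $R$ paths lead from $s$ to the start of the stage, and every flow arrives there by time $T$. The stage has $k$ routes. Route $e\in[k]$ is a constant edge of delay $b_e$ followed by a queue with $g(x)=x+\sigma_e$, where
$$\sigma_e=(T+1)(4R)^{k-e},\qquad c=\tfrac32\sigma_1,\qquad b_e=c-\tfrac32\sigma_e.$$

Consider a player who arrives in one of the at most $R$ incoming batches and takes route $e$, possibly as a deviation. The player is *$r$th in line* if $r-1$ batches entered the route strictly earlier, so $r\le R$. By (1), the player leaves during
$$\big[\,c+(r-\tfrac32)\sigma_e,\ \ c+(r-\tfrac32)\sigma_e+T+1\,\big].$$
Let $e<e'$. All such exit times on $e'$ differ from $c$ by less than $R\sigma_{e'}\le\sigma_e/4$. Also $T+1\le\sigma_e/4$. Therefore:

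(i) a player first in line on $e$ leaves strictly before any player on $e'$;

(ii) any other player on $e$ leaves strictly after any player on $e'$.

In particular, batches on different routes never leave together.

*Equilibria in one stage.* We claim that if at most $N$ batches enter the stage in an equilibrium, then at most $k+\binom N2$ leave it. Call a route *busy* if it carries at least two batches, and let $p_e$ be the total tax of route $e$.

Let $e<e'$ be busy. By (ii), a player in the second batch on $e$ would leave earlier on $e'$. Lemma 3.2 gives $p_{e'}>p_e$. Now consider the first incoming batch that uses $e'$. If no strictly earlier batch used $e$, then by (i) its players on $e'$ would leave earlier on $e$. That would give $p_e>p_{e'}$, a contradiction.

So different busy routes are first used by different incoming batches. A route first used by the $j$th incoming batch carries at most $N-j$ further batches. The number of batches in the stage is thus at most $k+\sum_{j=1}^N(N-j)$, as claimed.

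*The network.* Let $N_i=2^{2^{i-1}}$. Put $L$ stages in series, with $k_1=2$ routes in the first and $k_{i+1}=N_i^2/2$ routes in stage $i+1$. Multiply all their delay coefficients by one small positive number, so that every flow crosses them by time $1$. This preserves (i) and (ii).

Since $k_{i+1}+\binom{N_i}2\le N_i^2=N_{i+1}$, at most $N_L$ batches leave the last stage in any equilibrium. By induction, the number of paths is
$$n=k_1\cdots k_L=\frac{N_L^2}{2^L}=\frac{N_L^2}{2\log N_L}.$$
Hence $N_L\le n$, and so $N_L\le\sqrt{2n\log n}$. The stages have $O(N_L)=o(n)$ nodes in total.

Attach a bottleneck of $n$ edges. By (i), (ii) and (3), the even flow reaches it in $n$ distinct batches, so $\mathrm{OPT}\le3$. By Lemma 3.3(a), every equilibrium has total delay at least $n/N_L\ge\sqrt{n/(2\log n)}$. ■

This proof uses queues with $\sigma>0$, which are not continuous when an earlier batch shrinks to zero. The Appendix shows that a polynomial gap remains with constant edges and plain queues alone.

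## 6 Conclusion and Extensions

Fixed taxes improve the worst case over linear networks by at most a constant factor. This does not depend on how players trade time against money. Lemma 3.2, and hence every lower bound above, holds whenever each player's cost is strictly increasing in both arrival time and tax.

With a nonlinear queue, the loss is unbounded on four nodes. Use the splitter of Section 4 with $L=2$, $k=\lceil\sqrt n\,\rceil$ and $\varepsilon=1/n$, followed by one edge of the form (1) with $g(x)=x^2$. The even flow finishes by time $2/n$. In an equilibrium, list the batches of Lemma 4.3 in order, and take the one at which their total first reaches $1/4$. By Cauchy–Schwarz it finishes no earlier than $1/(16N_2)$, and at least $1/4$ of the flow finishes with it or later. The loss is thus at least $n/(128N_2)$, which tends to infinity.

Taxes that vary with time escape our bounds. In each network of our four theorems, charge $\max\{0,3-\Lambda(t)\}$ for entering the last edge at time $t$, where $\Lambda$ is that edge's exit time function under the even flow. Every path then costs $3$ under the even flow, so it is an equilibrium with total delay at most $3$.

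Two questions remain open. For unperturbed queues, our bounds of $\Omega(\sqrt{n/\log n})$ and $O(n)$ do not match. Also, our proofs concern exact equilibria and give no bound for approximate ones.

## Appendix

## A A Lower Bound with Plain Queues

**Theorem A.1** *Let $n=N^3$ with $N\ge3$ odd. There is a network of constant edges and plain queues, with $n+O(n^{2/3})$ nodes, such that $\mathrm{OPT}\le3$ and every equilibrium under any fixed taxes has total delay at least $n^{1/3}/128$.*

PROOF: Let $k=N^2$ and $\theta=1/(8k)$. The first stage has $N$ constant edges, the $j$th of delay $(j-1)/N$. We call the flow on this edge *input $j$*. The second stage has $k$ routes. Route $e$ is a constant edge of delay $c-\theta a_e$ followed by a plain queue with coefficient $a_e$, where $a_e=(16n)^{k-e}$ and $c=\theta a_1$.

Let $Y_e(j)$ be the amount that inputs $1,\dots,j$ send on route $e$. By (1), a player of input $j$ who takes route $e$ leaves it during
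$$\big[\,c+a_e(Y_e(j)-\theta),\ \ c+a_e(Y_e(j)-\theta)+1\,\big).$$
For $e<e'$ we have $a_e/(8n)\ge2a_{e'}\ge a_{e'}+1$. Therefore:

(i) if $Y_e(j)\le\theta-\frac1{8n}$, the player leaves strictly before any player on $e'$;

(ii) if $Y_e(j)\ge\theta+\frac1{8n}$, the player leaves strictly after any player on $e'$.

Note that $\frac1{8n}=\theta/N<\theta/2$. Scale both stages so that they are crossed by time $1$, and attach the bottleneck. The even flow has $|Y_e(j)-\theta|=|8j-N|/(8n)\ge\frac1{8n}$, since $N$ is odd. Its $n$ paths therefore reach the bottleneck at distinct times, and $\mathrm{OPT}\le3$.

Now consider an equilibrium. List the batches that reach the bottleneck in order, up to and including the one at which their total first reaches $3/4$. Call the flow in these batches *early*, and let $\mu$ be the largest of their sizes. At least $1/4$ of the flow is in or behind the last of them. By Lemma 3.3(a), the total delay is at least $n\mu/4$.

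Call a route *heavy* if it carries at least $2\theta$ of early flow, and let $h$ be the number of heavy routes. The other routes carry at most $2\theta k=1/4$ of early flow. So the heavy routes carry at least $1/2$ of early flow in at most $hN$ batches, which gives
$$\mu\ge\frac1{2hN}.\tag{6}$$

For a heavy route $e$, let $I_e$ be the interval of inputs from the first one that uses $e$ to the first $j$ with $Y_e(j)>\theta/2$. Let $e<e'$ be heavy, with total taxes $p_e$ and $p_{e'}$. By (ii), the last batch on $e$ would leave earlier on $e'$, so Lemma 3.2 gives $p_{e'}>p_e$. By (i) and Lemma 3.2, an input $j$ with $Y_e(j)\le\theta/2$ then cannot use $e'$. Hence $I_{e'}$ begins no earlier than $I_e$ ends, and $\sum_e|I_e|<N+h$.

The batches that the inputs in $I_e$ send on $e$ are early by FIFO, and they carry more than $\theta/2$. Summing over the heavy routes gives
$$\mu\ge\frac{h\theta}{2(N+h)}.\tag{7}$$
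Use (6) if $h\le N$ and (7) if $h\ge N$. In both cases $\mu\ge1/(32N^2)$, so the total delay is at least $N/128$. ■
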